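# How far the aggregation of over-regularized Nyström approximants can extrapolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myleiko, Pereverzyev Jr. and Solodky proposed to compute Nyström–Tikhonov approximants only for large regularization parameters and to aggregate them linearly. In their experiment the aggregate was better than each of its terms. We determine how much such aggregation can improve the worst-case error.

For exact data and targets in the unit ball of the hypothesis space, the worst-case error over all kernels of the best combination with parameters $\alpha_1,\dots,\alpha_\ell$ equals $(2\sum_i\alpha_i^{-1/2})^{-1}$. We also find its order under general source conditions of finite qualification and prescribed eigenvalue bounds. Beyond the Tikhonov range of smoothness, these bounds must decay at most geometrically.

For $n$ observations we assume smoothness in the Tikhonov range and a power-type source condition on the kernel sections. The same order then holds, down to the noise level, if all approximants share one sufficiently large subsample. If the subsamples are independent, with sizes at least $\log^3n$ and total size at most $n/4$, and all $\alpha_i\ge1/n$, then in the worst case only about $\log n$ of the parameters contribute. Consequently, the same parameters and subsample sizes can give learning rates that differ by a power of $n$.

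## 1. Introduction

Nyström subsampling makes kernel ridge regression affordable by restricting it to the span of a few kernel sections. The subsample sizes known to be sufficient grow as the regularization parameter $\alpha$ decreases [16, 14, 13, 17]. A limited budget therefore leaves only large values of $\alpha$, and all available approximants may be over-regularized.

Building on [4, 12], Myleiko, Pereverzyev Jr. and Solodky [14] proposed to compute these cheap approximants, each from a subsample of its own size, and to combine them linearly. Their oracle inequality compares the result with the best linear combination, whose error they bound by that of the best single term. Their experiment suggests that this last step loses something. Five approximants with $\alpha\ge10^{-3}$ were combined into a function slightly better than the best tuned approximant, whose parameter was $10^{-3}/9$. We ask how far this extrapolation can go, and whether it can improve learning rates.

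For exact data the answer is expressed by an effective parameter $\alpha_*$. If the eigenvalues of the kernel operator are bounded by $j^{-1/\gamma}$, then
$$\alpha_*^{-1/2}\asymp\alpha_1^{-1/2}+\dots+\alpha_\ell^{-1/2}+\ell^{1+1/(2\gamma)}.$$
In the Tikhonov range of smoothness, the best combination has the worst-case error order of one approximant with parameter $\alpha_*$. Thus a geometric grid in $(0,1]$ gains only a constant, while $\ell$ comparable parameters reduce $\alpha$ by a factor of order at least $\ell^2$.

For finite samples we work under the assumptions used for the complexity analysis in [14, Section 3]. The answer now depends on whether the subsample is shared. One large enough common subsample preserves the above law. With separate subsamples, in a sense that covers independent and nested ones under mild size conditions, only the $\log n$ smallest parameters count in the worst case. Our lower bounds hold even for coefficients chosen with knowledge of the target. The finite-sample ones use examples that depend on $n$ and on the parameters, and we do not claim them for each fixed kernel.

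The closest earlier work concerns deterministic problems. Kindermann and Zellinger [11] identified aggregation as a rational Krylov method, and Kindermann [10] studied its regularizing properties. Extrapolation in $\alpha$ is analyzed in [7, 9]. The sum $\sum\alpha_i^{-1/2}$ appears in Güler's bound for the accelerated proximal point method [6], which gives the upper bound $O(1/\sum\alpha_i^{-1/2})$ for the unit ball. The limit $\alpha_i\to\infty$ corresponds to polynomial Krylov methods, for which see [15] and, for polynomially decaying spectra, [8]. To our knowledge, two-sided bounds for arbitrary prescribed parameters under source and eigenvalue conditions are new, as is the dependence on sharing the subsample.

Our tools are classical. We use Chebyshev rational functions with prescribed poles and the alternation argument [1, 3], and the removal of large eigenvalues by linear factors [2]. We also use the principle that the stable extrapolation of an analytic function is limited to logarithmic degree (cf. [5]).

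Section 2 fixes the setting. Section 3 treats exact data, including high smoothness. Sections 4 and 5 deal with common and separate subsamples, respectively.

## 2. Problem Settings

Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^n$ be drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathcal H_{\mathsf K}$ be a separable reproducing kernel Hilbert space with norm $\|\cdot\|$ and bounded kernel $\mathsf K$. The operator $T=\int\langle\cdot,\mathsf K_x\rangle\mathsf K_x\,d\rho_X(x)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and the norm of $L_2(X,\rho_X)$ satisfies $\|f\|_\rho=\|T^{1/2}f\|$.

We give $\mathbb R^n$ the inner product $n^{-1}\sum_ju_jv_j$ and put $Sf=(f(x_j))_j$, $\hat T=S^*S$ and $\mathbf Y=(y_j)_j$. A subsample is an index set $J\subset\{1,\dots,n\}$. We call it *plain* if it is chosen independently of $\mathbf z$. With $P_J$ the orthogonal projector onto $\operatorname{span}\{\mathsf K_{x_j}:j\in J\}$, the Nyström approximant is
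$$f^\alpha_J=(\alpha+P_J\hat TP_J)^{-1}P_JS^*\mathbf Y.$$
It minimizes $\|Sf-\mathbf Y\|^2+\alpha\|f\|^2$ over the range of $P_J$.

For parameters $0<\alpha_1<\dots<\alpha_\ell$ and subsamples $J_1,\dots,J_\ell$ we study
$$E_{\mathbf z}=\min_{c_1,\dots,c_\ell}\Big\|f_\rho-\sum_{i=1}^\ell c_if^{\alpha_i}_{J_i}\Big\|_\rho .$$
This is the main term of the oracle inequality in [14, Theorem 2]. No rule for choosing the coefficients has a smaller error.

Smoothness is described by the source condition
$$f_\rho=\varphi(T)v,\qquad\|v\|\le1,\tag{1}$$
where $\varphi$ is continuous and nondecreasing on $[0,1]$, positive on $(0,1]$, and $\varphi(1)=1$. We allow $\varphi\equiv1$ and write $\omega(t)=\sqrt t\,\varphi(t)$.

For finite samples we assume that $\varphi^2$ is concave, so that $\omega(t)/t$ is nonincreasing. Fix $\gamma\in(0,1]$. The class $\mathcal M$ consists of all problems $(\mathsf K,\rho)$ satisfying (1), $|y|\le1$, and
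$$\mathsf K_x=T^{(1-\gamma)/2}v_x,\qquad\|v_x\|\le1\quad\text{for all }x.\tag{2}$$
This is condition (29) of [14]. It implies $\operatorname{trace}T^\gamma\le1$, hence $\lambda_j\le j^{-1/\gamma}$ and $\mathsf K(x,x)\le1$. It also implies $\langle\mathsf K_x,(T+\alpha)^{-1}\mathsf K_x\rangle\le\alpha^{-\gamma}$.

In this setting the bound of [14, Theorem 1] for one approximant takes the form $\omega(\alpha)+(n\alpha^\gamma)^{-1/2}$. We denote by $\alpha_{\rm opt}$ the value at which its two terms are equal. Note that $\alpha_{\rm opt}\ge n^{-1/(1+\gamma)}$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\gamma$, on the confidence parameter $\delta$, and on the numbers $p,Q,L,\varepsilon$ introduced below. They never depend on $n$, $\ell$, the parameters $\alpha_i$, or the problem.

**Proposition 1** ([16]). *There is an absolute constant $C_0$ with the following property. For a problem in $\mathcal M$, let $0<a\le\|T\|$, and let $J$ be plain with $|J|\ge C_0a^{-\gamma}\log\frac2{a\delta}$. Then with confidence $1-\delta$,*
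$$\tfrac12(T+a)\le\hat T+a\le\tfrac32(T+a),\qquad\|S(I-P_J)\|^2\le2a.\tag{3}$$

The first part is the concentration bound of [16, Proposition 8]. Applied to the subsample, it gives $\langle Tu,u\rangle\le a\|u\|^2$ whenever $P_Ju=0$, and the second part follows.

Put $\|u\|_b^2=\|Su\|^2+b\|u\|^2$. For $a\le b\le1$, the first part of (3) also holds with $b$ in place of $a$. Since $\varphi^2(t)\le\varphi^2(b)\max\{1,t/b\}$, we obtain from (3)
$$\begin{gathered}\|u\|_\rho\le\sqrt2\,\|u\|_b,\qquad\|(\hat T+b)^{-1/2}f_\rho\|\le\sqrt2\,\omega(b)/b,\\ \operatorname{trace}\hat T(\hat T+b)^{-1}\le2b^{-\gamma},\qquad\|(I-P_J)S^*w\|_b\le\sqrt{6ab}\,\|w\|.\end{gathered}\tag{4}$$

For a family $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)$ put
$$\sigma_i=\alpha_i^{-1/2},\qquad q(t)=\prod_{i=1}^\ell(1+t/\alpha_i).$$
Let $\mathcal R(\boldsymbol\alpha)$ be the set of functions $r$ with $r(0)=1$ for which $qr$ is a polynomial of degree at most $\ell$. For distinct finite parameters, partial fractions show that these are exactly the residual functions
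$$r(t)=1-\sum_{i=1}^\ell c_i\frac t{t+\alpha_i}.\tag{5}$$
In auxiliary constructions we also allow repeated parameters and the value $\alpha_i=\infty$. A product of residual functions of disjoint subfamilies belongs to $\mathcal R(\boldsymbol\alpha)$.

**Definition 1.** *Given eigenvalue bounds $\mu_1\ge\mu_2\ge\dots>0$, put*
$$M_\ell=\max_{1\le j\le\ell+1}(\ell+2-j)\,\mu_j^{-1/2},\qquad\alpha_{*,k}=\Big(M_\ell+\sum_{i=k}^\ell\sigma_i\Big)^{-2},\quad k\ge1.$$
*We call $\alpha_*=\alpha_{*,1}$ the effective parameter of the family.*

For the class $\mathcal M$ we take $\mu_j=j^{-1/\gamma}$, so that $M_\ell\asymp\ell^{1+1/(2\gamma)}$.

## 3. Aggregation of Tikhonov approximants with exact data

With exact data the approximants are $(T+\alpha_i)^{-1}Tf_\rho$. The worst-case error of their best combination under (1) is
$$E(T)=\sup_{\|v\|\le1}\ \min_{r\in\mathcal R(\boldsymbol\alpha)}\|r(T)\omega(T)v\|.$$

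We first recall the Chebyshev rational functions of an interval $[0,\kappa]$. For $0\le\theta\le\pi/2$ put
$$t=\kappa\sin^2\theta,\qquad A_i=(1+\kappa/\alpha_i)^{1/2},\qquad\Phi(\theta)=2\sum_{i=1}^\ell\arctan(A_i\tan\theta).$$
Since $\Phi'(\theta)=2\sum_iA_i/(1+t/\alpha_i)$, the function $\Phi$ is concave and increases from $0$ to $\ell\pi$. Put also
$$D=1+2\sum_iA_i,\qquad\beta=\frac\kappa{D^2},\qquad r_\kappa(t)=\frac{\sin(\theta+\Phi(\theta))}{D\sin\theta}.$$

**Proposition 2.** *As functions of $t$, both $\cos\Phi$ and $r_\kappa$ belong to $\mathcal R(\boldsymbol\alpha)$. On $[0,\kappa]$,*
$$|r_\kappa(t)|\le\min\{1,\sqrt{\beta/t}\},\qquad|1-r_\kappa(t)|\le2t/\beta.\tag{6}$$

*Proof.* We have $q(t)e^{\mathrm i\Phi}=\prod_i(\cos\theta+\mathrm iA_i\sin\theta)^2$. Expanding the product shows that $q\cos\Phi$ and $q\sin(\theta+\Phi)/\sin\theta$ are polynomials in $\sin^2\theta$ of degree at most $\ell$. Their values at $\theta=0$ are $1$ and $D$.

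Put $x=\theta+\Phi(\theta)$ and $y=D\sin\theta=\sqrt{t/\beta}$, so that $r_\kappa=\sin x/y$. The identity
$$\sin\arctan(A_i\tan\theta)=A_i\sin\theta\,(1+t/\alpha_i)^{-1/2}$$
and the subadditivity of $|\sin|$ give $|\sin x|\le y$. This proves the first bound.

Since $t/\alpha_i\le y^2/4$, the same identity gives $x\ge y-y^3/8$. Concavity gives $x\le D\theta\le\pi y/2$. For $y\le1$ it follows that $\sin x\ge y-y^3/3$, so $|1-r_\kappa|\le y^2/3$. For $y\ge1$ we use $|1-r_\kappa|\le2$. □

For finite parameters, letting $\kappa\to\infty$ gives $r_\infty\in\mathcal R(\boldsymbol\alpha)$, which satisfies (6) on $[0,\infty)$ with $\beta^{-1/2}=2\sum\sigma_i$.

**Theorem 1.** *Let $\varphi\equiv1$. For every $\kappa>0$,*
$$\sup_{\|T\|\le\kappa}E(T)=\Big(\kappa^{-1/2}+2\sum_{i=1}^\ell(\alpha_i^{-1}+\kappa^{-1})^{1/2}\Big)^{-1}.$$
*In particular, the supremum over all $T$ is $(2\sum\sigma_i)^{-1}$. If $T$ is fixed, has infinite rank and satisfies $\lambda_{j+1}/\lambda_j\to1$, then for the parameters $h\alpha_1,\dots,h\alpha_\ell$ we have $E(T)\sim\sqrt h\,(2\sum\sigma_i)^{-1}$ as $h\to0$.*

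*Proof.* The right-hand side equals $\sqrt\beta$, so the upper bounds follow from (6).

Suppose that $T$ has positive eigenvalues $t_0<\dots<t_\ell$ with $(-1)^k\sqrt{t_k}\,r_\kappa(t_k)\ge e>0$. Lagrange interpolation of $qr$ gives, for all $r\in\mathcal R(\boldsymbol\alpha)$,
$$1=\sum_kW_kr(t_k),\qquad W_k=q(t_k)\prod_{j\ne k}\frac{t_j}{t_j-t_k}.$$
The sign of $W_k$ is $(-1)^k$. Taking $r=r_\kappa$ shows that $W:=\sum_k|W_k|t_k^{-1/2}\le1/e$. Let $v$ be a unit vector whose coordinates along the corresponding eigenvectors satisfy $v_k^2=|W_k|t_k^{-1/2}/W$. For every $r$,
$$1\le W\sum_kv_k^2\sqrt{t_k}\,|r(t_k)|\le W\,\|r(T)T^{1/2}v\|.$$
Hence $E(T)\ge e$.

The points $t_k$ at which $\theta+\Phi=(k+\frac12)\pi$ allow $e=\sqrt\beta$. They are the eigenvalues of a suitable diagonal kernel on $\ell+1$ points, which proves the formula.

For the last assertion fix $\kappa$ and use the interval $[0,h\kappa]$. The operator $T$ has eigenvalues $(1-o(1))ht_k$, so $\liminf h^{-1/2}E(T)\ge\sqrt\beta$. Now let $\kappa\to\infty$. □

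One approximant has the worst-case error $\sqrt\alpha/2$. So Theorem 1 says that the reciprocals of the worst-case errors add up. For five parameters with ratio $3$, as in [14], the worst-case error decreases by the factor $\sum_{k=0}^43^{-k/2}\approx2.21$. Any further large parameters on that grid leave the factor below $2.37$.

We now turn to general smoothness and eigenvalue decay.

**Theorem 2.** *Let $p\ge1$ be an integer such that $t^p/\omega(t)$ is nondecreasing. Let $\mu_1\le1$ and, if $p\ge2$, let $\mu_j\le Q\mu_{j+1}$ for all $j$. Put*
$$\Omega=\sup_{0<t\le1}\ \omega(t)\prod_{k=1}^p\min\{1,\alpha_{*,k}/t\},$$
*which equals $\omega(\alpha_*)$ for $p=1$.*

*(a) We have $c\,\Omega\le\sup\{E(T):\lambda_j\le\mu_j\text{ for all }j\}\le C\,\Omega$.*

*(b) If $\lambda_j=\mu_j$ and $\lambda_j\le(1+L/j)\lambda_{j+1}$ for all $j$ and some $L\ge1$, then $c\,\Omega\le E(T)\le C\,\Omega$ for this particular $T$.*

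Thus the best aggregate behaves like $p$ steps of iterated Tikhonov regularization with parameters $\alpha_{*,1},\dots,\alpha_{*,p}$. Part (b) covers, for example, the kernel $\min\{x,x'\}$ with the uniform distribution on $[0,1]$. The proof uses two lemmas.

**Lemma 1.** *Let $\boldsymbol\alpha\in(0,\infty]^\ell$ and $0<\kappa\le1$. Put*
$$\Sigma=\sum_i\sigma_i+(\ell+1)\kappa^{-1/2},\qquad a=\frac1{72\Sigma^2},\qquad\eta=\frac1{2(\ell+1)}.$$
*There are disjoint intervals $I_k=[(1-\eta)t_k,t_k]$, $k=0,\dots,\ell$, in increasing order, such that:*

*(i) $t_k\le\kappa(k+1)^2/(\ell+1)^2$;*

*(ii) $\sum_k\omega^2(a)/\omega^2(\tau_k)\le2$ for any choice of $\tau_k\in I_k$;*

*(iii) $\max_k|r(\tau_k)|\ge1/2$ for any such choice and any $r\in\mathcal R(\boldsymbol\alpha)$.*

*Proof.* Append $\ell+2$ infinite parameters, and let $\Phi$ belong to the enlarged family. By concavity,
$$4(\ell+1)\theta\le\Phi(\theta)\le\Phi'(0)\theta\le2\pi\Sigma\sqrt t.$$
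Define $t_k=\kappa\sin^2\theta_k$ by $\Phi(\theta_k)=(k+\frac13)\pi$. The left inequality gives (i) and $\theta_k\le\pi/4$. The right one gives $t_k\ge(k+1)^2/(36\Sigma^2)$, so $\tau_k\ge(k+1)^2a$. Then $\omega^2(a)/\omega^2(\tau_k)\le(k+1)^{-2}$, and (ii) follows.

The function $\sin^2\theta/\theta$ increases on $(0,\pi/4]$. Hence on $I_k$ we have $\theta\ge(1-\eta)\theta_k$, and concavity gives
$$(k-\tfrac16)\pi\le(1-\eta)\Phi(\theta_k)\le\Phi(\theta)\le(k+\tfrac13)\pi.$$
So the intervals are disjoint, and $(-1)^k\cos\Phi\ge1/2$ on $I_k$.

Suppose that $|r(\tau_k)|<1/2$ for all $k\le\ell$. For $k=\ell+1,\dots,2\ell+2$ let $\tau_k$ be the point where $\Phi=k\pi$. The polynomial
$$q(t)\Big(\cos\Phi-r(t)\prod_{k=\ell+1}^{2\ell+2}(1-t/\tau_k)\Big)$$
has degree at most $2\ell+2$. It has the strict sign $(-1)^k$ at each of $\tau_0<\dots<\tau_{2\ell+2}$, and it vanishes at $0$. It therefore has $2\ell+3$ zeros, a contradiction. □

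**Lemma 2.** *Let $p\ge1$ be an integer and, if $p\ge2$, let $\mu_j\le Q\mu_{j+1}$. Let $B\ge0$ be a compact operator whose $j$-th eigenvalue is at most $\mu_j$ for $j\le\ell+1$. Then some $r\in\mathcal R(\boldsymbol\alpha)$ satisfies, on the spectrum of $B$,*
$$|r(t)|\le1,\qquad|r(t)|\le C\prod_{k=1}^p\min\{1,\alpha_{*,k}/t\},\qquad|1-r(t)|\le Ct\Big(\frac1{\alpha_*}+\frac\ell{\mu_{\ell+1}}\Big).$$
*If $M_\ell$ is replaced by $0$ and $p=1$, the first two bounds can be achieved on all of $[0,\infty)$.*

*Proof.* Write $\Sigma_k=\alpha_{*,k}^{-1/2}$ and $\sigma_{\ell+1}=0$. Let $j$ be the first index in $\{1,\dots,p\}$ with $\sigma_j\le\Sigma_j/(8p)$, and let $j=p+1$ if there is none. For $k<j$ we use the factor
$$(1+t/\alpha_k)^{-1}\le C\min\{1,\alpha_{*,k}/t\}.$$
If $j=p+1$, the product of these factors is our $r$. Otherwise we need one more factor, built from $\alpha_j,\dots,\alpha_\ell$ and bounded by $C\min\{1,\alpha_{*,j}/t\}^p$.

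*Case 1: $\sum_{i\ge j}\sigma_i\ge\Sigma_j/2$.* Each term is at most $\Sigma_j/(8p)$. So we can greedily form $2p$ disjoint groups, each with a sum between $\Sigma_j/(8p)$ and $\Sigma_j/(4p)$. Take the product of their functions $r_\kappa$ with $\kappa=\mu_1$. By (6) it has the required bound. When $M_\ell$ is replaced by $0$, only this case occurs, and we use $r_\infty$.

*Case 2: $M_\ell>\Sigma_j/2$.* There remain $\ell'=\ell-j+1$ parameters. If $j>1$, then $p\ge2$, and Definition 1 gives $M_k\le\max\{2,\sqrt Q\}M_{k-1}$ for $k\ge1$. So in all cases $M_{\ell'}\ge cM_\ell$.

Let $i$ attain the maximum in $M_{\ell'}$, and put $\kappa=\mu_i$ and $d=\lfloor(\ell'+1-i)/(2p)\rfloor$. Let $r_\kappa$ be the polynomial of Proposition 2 for $d$ infinite parameters. Its value of $\beta$ satisfies
$$M_{\ell'}/(2p)\le\beta^{-1/2}=(2d+1)\kappa^{-1/2}\le M_{\ell'}.$$
At most $i-1$ eigenvalues $b$ of $B$ exceed $\kappa$. Hence
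$$r_\kappa(t)^{2p}\prod_{b>\kappa}(1-t/b)\prod_{k=j}^\ell(1+t/\alpha_k)^{-1}$$
belongs to $\mathcal R(\alpha_j,\dots,\alpha_\ell)$. It vanishes at the eigenvalues above $\kappa$ and has the required bound on $[0,\kappa]$.

It remains to estimate $1-r$. On $[0,\kappa]$, or everywhere if $j=p+1$, all factors have modulus at most $1$. So $|1-r|$ is at most the sum of their distances from $1$. Each $r_\kappa$ contributes at most $8t/\alpha_*$ by (6), because $\beta^{-1/2}\le2\Sigma_1$ in both cases. The factors $(1+t/\alpha_k)^{-1}$ contribute at most $t/\alpha_*$ in total, and the factors $1-t/b$ at most $\ell t/\mu_{\ell+1}$. At an eigenvalue $t>\kappa$ we have $1-r(t)=1\le t/\mu_{\ell+1}$. □

*Proof of Theorem 2.* The upper bounds follow from Lemma 2 with $B=T$.

Suppose that $T$ has an eigenvalue $\tau_k$, with unit eigenvector $e_k$, in each interval $I_k$ of Lemma 1. The vector
$$v=\tfrac12\omega(a)\sum_k\omega(\tau_k)^{-1}e_k$$
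has norm at most $1$ by (ii), and (iii) gives $E(T)\ge\omega(a)/4$.

For (a), take $\kappa=(\ell+1)^2/M_\ell^2$. Then $a=\alpha_*/72$, and (i) gives $t_k\le(k+1)^2/M_\ell^2\le\mu_{\ell+1-k}$. So the operator with eigenvalues $t_k$ is admissible.

For (b), take $\kappa=\lambda_{j_0}$ with $j_0=\lceil2L(\ell+1)\rceil$. Since $\lambda_{j+1}\ge(1-\eta)\lambda_j$ for $j\ge j_0$, every $I_k$ contains an eigenvalue. The assumption also gives $\lambda_{\lceil(\ell+1)/2\rceil}\le C\kappa$. Hence $(\ell+1)\kappa^{-1/2}\le CM_\ell$ and $a\ge c\alpha_*$.

In both parts we have obtained the lower bound $c\,\omega(\alpha_*)$ for every family of length $\ell$, repeated parameters included.

To pass to $\Omega$, note that its supremum may be restricted to $t\le\alpha_{*,p}$. Fix such a $t$, and let $j$ be the first index with $t\le\alpha_{*,j}$. Put $\alpha_i'=\max\{\alpha_i,t\}$ for $i<j$, and $\alpha_i'=\alpha_i$ otherwise. The effective parameter of $\boldsymbol\alpha'$ is at least $t/p^2$.

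Let $\tilde q$ be the denominator for $\boldsymbol\alpha'$. If $r\in\mathcal R(\boldsymbol\alpha)$, then $rq/\tilde q\in\mathcal R(\boldsymbol\alpha')$, and $0<q/\tilde q\le\prod_i\alpha_i'/\alpha_i$ on $[0,\infty)$. The lower bound for $\boldsymbol\alpha'$ therefore gives for $\boldsymbol\alpha$ the lower bound
$$c\,\omega(t)\prod_i\frac{\alpha_i}{\alpha_i'}\ge c\,\omega(t)\prod_{k<j}\frac{\alpha_{*,k}}t.$$
Taking the supremum over $t$ completes the proof. □

**Remark 1.** Let $p=1$, and consider the geometric grid $\alpha_i=\vartheta^{i-1-\ell}$ with a fixed ratio $\vartheta>1$. For polynomially decaying $\mu_j$ we have $\alpha_*\asymp\alpha_1$, so there is no gain in order. For $\mu_j=Q^{-j}$ with $Q>1$, which gives a logarithmic effective dimension, we have $\alpha_*\asymp\max\{\vartheta,Q\}^{-\ell}$. In that case aggregation improves the order exactly when $\vartheta<Q$, that is, when the grid is finer than the spectrum.

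## 4. Aggregation over a common Nyström subsample

When $J_1=\dots=J_\ell$, the bound of [14, Theorem 1] holds for the best aggregate with $\alpha_*$ in place of $\alpha$, and its first term cannot be improved.

**Theorem 3.** *Let $\varphi^2$ be concave, and let all approximants use the same subsample $J$.*

*(a) If $J$ is plain and $|J|\ge C\alpha_*^{-\gamma}\log(2/\alpha_*)$, then for every problem in $\mathcal M$, with confidence $1-\delta$,*
$$E_{\mathbf z}\le C\big(\omega(\alpha_*)+(n\alpha_*^\gamma)^{-1/2}\big).$$
*The coefficients that achieve this bound do not depend on the outputs.*

*(b) There is a problem in $\mathcal M$, depending on $n$ and $\boldsymbol\alpha$, for which*
$$E_{\mathbf z}\ge c\,\omega(\alpha_*)$$
*holds for all $J$ simultaneously, with probability at least $1-32(\ell+1)^4/n$.*

*Proof.* (a) Put $a=\alpha_*$. If $\|T\|<a$, the zero function has error at most $\omega(a)$. Otherwise we may assume (3), and hence (4) with $b=a$.

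Write $P=P_J$ and $B=P\hat TP$. The eigenvalues $b_j$ of $B$ do not exceed those of $\hat T$. Since $a\le\mu_{\ell+1}$, we get
$$b_j\le\tfrac32\mu_j+\tfrac a2\le2\mu_j,\qquad j\le\ell+1.$$
Apply Lemma 2 with $p=1$ and the bounds $2\mu_j$, noting that $\ell/\mu_{\ell+1}\le CM_\ell^2\le C/a$. With $g(t)=(1-r(t))/t$ we obtain, at the nonzero eigenvalues of $B$,
$$|r(t)|\le\frac{Ca}{t+a},\qquad|g(t)|\le\frac C{t+a}.$$

The combination with the coefficients from (5) is $G\mathbf Y$, where $G=g(B)PS^*$. As a map into the norm $\|\cdot\|_a$, the operator $G$ has squared singular values
$$b_j(b_j+a)g^2(b_j)\le\frac{Cb_j}{b_j+a}.$$
In particular, $I-GS$ has norm at most $C$ with respect to $\|\cdot\|_a$. For the noise $\xi=\mathbf Y-Sf_\rho$, the trace bound in (4) gives
$$\mathbb E\big(\|G\xi\|_a^2\mid x_1,\dots,x_n,J\big)\le\frac Cn\sum_j\frac{b_j}{b_j+a}\le\frac C{na^\gamma}.\tag{7}$$

Next put $u=a(\hat T+a)^{-1}f_\rho$ and $w=S(\hat T+a)^{-1}f_\rho$. Then
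$$f_\rho=u+(I-P)S^*w+PS^*w.$$
By (4), $\|w\|\le\sqrt2\,\omega(a)/a$, and the first two terms have $\|\cdot\|_a$-norm at most $C\omega(a)$. For the third term,
$$\|(I-GS)PS^*w\|_a=\|r(B)PS^*w\|_a\le Ca\|w\|\le C\omega(a).$$
Thus $\|(I-GS)f_\rho\|_a\le C\omega(a)$. Together with (4), (7) and Markov's inequality, this proves (a).

(b) We describe a construction that will also be used in Section 5. Take any family of length $N$ and any $\kappa\le(2N+2)^{-1/\gamma}$. Let $a$ and $I_0,\dots,I_N$ be given by Lemma 1. The set $X$ is finite and has two kinds of points.

- There are $N+1$ *heavy* points of mass $1/(2N+2)$. At the $k$-th one, $\lambda_x$ is the midpoint of $I_k$, and $f_\rho(x)=\frac12\omega(a)\rho_X(x)^{-1/2}$.
- There are $n^3$ *light* points of mass $1/(2n^3)$. At each of them, $\lambda_x=\tau:=(2n^3)^{-1/\gamma}$ and $f_\rho(x)=\omega(\tau)$.

The kernel is diagonal with $\mathsf K(x,x)=\lambda_x/\rho_X(x)$, and $y=f_\rho(x)$. Then $T$ is multiplication by $\lambda_x$. Condition (2) reads $\lambda_x^\gamma\le\rho_X(x)$, which holds. By Lemma 1(ii),
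$$\|v\|^2=\sum_x\rho_X(x)f_\rho^2(x)/\omega^2(\lambda_x)\le\tfrac12+\tfrac12.$$
This also gives $|f_\rho|\le1$, so the problem belongs to $\mathcal M$.

Let $x$ occur $n_x$ times in the training set, and put $\hat\lambda_x=\lambda_xn_x/(n\rho_X(x))$. The Tikhonov functional splits over the points of $X$, so
$$f^\alpha_J(x)=\begin{cases}\dfrac{\hat\lambda_x}{\hat\lambda_x+\alpha}f_\rho(x)&\text{if }x\in\{x_j:j\in J\},\\[2mm]0&\text{otherwise.}\end{cases}\tag{8}$$
At a heavy point, $\hat\lambda_x/\lambda_x$ has mean $1$ and variance at most $(2N+2)/n$. A deviation of at most $1/(4N+4)$ keeps $\hat\lambda_x$ in its interval. By Chebyshev's inequality and a union bound, with probability at least $1-32(N+1)^4/n$,
$$\hat\lambda_x\in I_k\ \text{ at the $k$-th heavy point, for all }k.\tag{9}$$

Now use the family $\boldsymbol\alpha$ with $\kappa=(2\ell+2)^{-1/\gamma}$, so that $a\ge c\alpha_*$. If $J$ misses a heavy point, every combination has error at least $\omega(a)/2$. Otherwise its error at a heavy point is $r(\hat\lambda_x)f_\rho(x)$, with $r$ as in (5). Then (9) and Lemma 1(iii) give $E_{\mathbf z}\ge\omega(a)/4$. □

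**Remark 2.** If $\alpha_*\ge\alpha_{\rm opt}$, then $\ell^{2+1/\gamma}\le Cn^{1/(1+\gamma)}$, and hence $\ell\le Cn^{1/5}$. In this range the probability in (b) tends to $1$, and the two bounds match.

Suppose that only parameters $\alpha_i\ge\alpha_0$ are available, where $\alpha_0\ge\alpha_{\rm opt}$. With a large enough common subsample, the number of approximants that is necessary and sufficient for the rate $\omega(\alpha_{\rm opt})$ on $\mathcal M$ is then
$$\ell\asymp\min\big\{\sqrt{\alpha_0/\alpha_{\rm opt}},\ \alpha_{\rm opt}^{-\gamma/(2\gamma+1)}\big\}.$$
For sufficiency, take any distinct parameters in $[\alpha_0,2\alpha_0]$. The size of the subsample in (a) is that required for $\alpha_*$, so the gain concerns the parameters and not the number of kernel sections.

## 5. Aggregation over separate Nyström subsamples

In [14] the subsample changes with the parameter. The following notion describes this situation.

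**Definition 2.** *Subsamples $J_1,\dots,J_\ell$ are separated if for every $i$ there are at least $\log^2n$ disjoint pairs of indices such that $J_i$ contains exactly one index of each pair, while every other subsample contains both or neither.*

A pair can serve only one $i$, so separation implies $\ell\le n^2$.

Nested subsamples are separated if their sizes differ from each other, from $0$ and from $n$ by at least $\log^2n$. Indeed, one can pair indices from consecutive layers.

Independent uniform subsamples with $|J_i|\ge\log^3n$ and $\sum|J_i|\le n/4$ are separated with probability tending to $1$. By Hoeffding's inequality for sampling without replacement, at least half of $J_i$ lies outside all other subsamples with probability at least $1-e^{-|J_i|/8}$. These indices can be paired with unused ones.

**Theorem 4.** *Let $\varphi^2$ be concave, let $n\ge C$, and let $(J_1,\dots,J_\ell)$ be chosen independently of $\mathbf z$. Denote by $\alpha_\sharp$ the effective parameter of the family formed by the $\min\{\ell,\lceil\log n\rceil\}$ smallest parameters.*

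*(a) Let $\alpha_1\ge1/n$ and $|J_i|\ge\log^3n$ for all $i$. If $\ell>\log n$, let the subsamples be separated. Then there is a problem in $\mathcal M$, depending on $n$ and $\boldsymbol\alpha$, for which, with confidence $1-\delta$,*
$$E_{\mathbf z}\ge c\,\omega(\alpha_\sharp).$$

*(b) Let $\varepsilon>0$ and $n^\varepsilon\alpha_{\rm opt}\le\alpha_1\le n^{-\varepsilon}$. Assume that $\alpha_{i+1}\ge(1+1/\log n)\alpha_i$ and $|J_i|\ge n^\varepsilon\alpha_1^{-\gamma}$ for all $i$. Then for every problem in $\mathcal M$, with confidence $1-\delta$,*
$$E_{\mathbf z}\le C\,\omega(\alpha_\sharp).$$

*Proof.* (a) Put $k=\lceil C_1\log n\rceil$, where $C_1\ge1$ will depend only on $\gamma$. We use the construction from the proof of Theorem 3(b).

If $\ell\le k$, take the family $\boldsymbol\alpha$ and $\kappa=(2\ell+2)^{-1/\gamma}$. If $\ell>k$, take the family $\boldsymbol\alpha'$ consisting of $\alpha_1,\dots,\alpha_k$ and $k$ infinite parameters, with
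$$\kappa=\min\{\alpha_k/2,\ (4k+2)^{-1/\gamma}\}.$$
The $\sigma_i$ decrease, and in particular $k\sigma_k\le\sum_{i\le k}\sigma_i$ in the second case. So in both cases $\Sigma\le C\alpha_\sharp^{-1/2}$, that is, $a\ge c\alpha_\sharp$.

Condition on the subsamples. Besides (9), each of the following events has probability tending to $1$.

- Every subsample contains all heavy points. This fails with probability at most $n^2(2k+1)\exp(-\log^3n/(4k+2))$.
- No light point occurs twice in the training set. This fails with probability at most $1/n$.
- If $\ell>k$, then for every $i$ one of the pairs in Definition 2 consists of two light points. This fails with probability at most $n^2(3/4)^{\log^2n}$.

On these events, (8) shows that the error of $\tilde f=\sum c_if^{\alpha_i}_{J_i}$ at a heavy point is $r(\hat\lambda_x)f_\rho(x)$, with $r$ as in (5). If $\ell\le k$, Lemma 1(iii) finishes the proof.

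Let $\ell>k$. We may assume $\|f_\rho-\tilde f\|_\rho\le1$, so that $|\tilde f(x)-\omega(\tau)|\le\sqrt{2n^3}$ at every light point. All observed light points have the same value $\hat\lambda_x=\hat\tau$, and $\tau\le\hat\tau\le1/n\le\alpha_i$. Subtract the values of $\tilde f$ at the light pair belonging to $i$. By (8), all terms except the $i$-th cancel, and therefore
$$|c_i|\,\frac{\hat\tau}{\hat\tau+\alpha_i}\,\omega(\tau)\le2\sqrt{2n^3}.$$
Since $\omega(\tau)\ge\tau$, it follows that
$$|c_i|/\alpha_i\le4\sqrt{2n^3}\,\tau^{-2}\le n^{C_2},\tag{10}$$
where $C_2$ depends only on $\gamma$.

For each $i>k$, replace $t/(t+\alpha_i)$ in (5) by its Taylor polynomial of degree $k$ at $0$. This turns $r$ into a function $\tilde r\in\mathcal R(\boldsymbol\alpha')$. On $[0,\kappa]$ the remainder of the $i$-th expansion is at most $(t/\alpha_i)^{k+1}\le2^{-k}/\alpha_i$. By (10), for $C_1$ large enough,
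$$|r-\tilde r|\le2^{-k}n^{C_2+2}\le\tfrac14\quad\text{on }[0,\kappa].$$
Lemma 1(iii), applied to $\tilde r$, gives $|r(\hat\lambda_x)|\ge1/4$ at some heavy point. Hence $\|f_\rho-\tilde f\|_\rho\ge\omega(a)/8$.

(b) Put $k=\min\{\ell,\lceil c_1\log n\rceil\}$ with a small $c_1=c_1(\varepsilon)>0$. We keep only the indices $i\le k$ with $\alpha_i\le k^2\alpha_1$, and denote by $b^{-1/2}$ the sum of their $\sigma_i$. The discarded indices $i\le k$ contribute at most $\sigma_1$ in total. Moreover, $\sigma_1\ge n^{\varepsilon/2}\ge M_{\lceil\log n\rceil}$ for large $n$. Hence
$$\alpha_1/k^2\le b\le C\alpha_\sharp.$$
By the last assertion of Lemma 2, the retained family has a residual function $r$ with $|r|\le1$ and $|r(t)|\le Cb/(t+b)$ on $[0,\infty)$.

We first bound its coefficients in (5). The rational function
$$r(-\zeta^2)\prod_j\frac{\sqrt{\alpha_j}-\zeta}{\sqrt{\alpha_j}+\zeta}$$
has no poles in the closed right half-plane or at infinity, and its modulus is at most $1$ on the imaginary axis. The maximum principle at $\zeta=\sqrt{\alpha_i}$ gives
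$$|c_i|\le4\prod_{j\ne i}\coth\Big(\frac14\Big|\log\frac{\alpha_j}{\alpha_i}\Big|\Big)\le4\prod_{d=1}^k\Big(1+\frac{8\log n}d\Big)^2\le4\Big(\frac{9\mathrm e\log n}k\Big)^{2k}.$$
Here we used $\coth x\le1+1/x$ and $|\log(\alpha_j/\alpha_i)|\ge|i-j|/(2\log n)$. For $c_1$ small enough and large $n$, we conclude that $|c_i|\le4n^{\varepsilon/8}$.

Put $a=n^{-\varepsilon/2}\alpha_1$. For large $n$ we have $a\le b$, and all retained parameters are at most $1$. If $\|T\|<a$, the zero function suffices. Otherwise Proposition 1 gives (3) for all retained $J_i$ with probability at least $1-k/n$.

Let $h_i=S^*w_i$, where $w_i=S(\hat T+\alpha_i)^{-1}f_\rho$. This is the Tikhonov approximant for the full sample and noise-free outputs. By (4),
$$\Big\|f_\rho-\sum c_ih_i\Big\|_\rho\le\sqrt2\,\|r(\hat T)f_\rho\|_b\le Cb\,\|(\hat T+b)^{-1/2}f_\rho\|\le C\omega(b).\tag{11}$$

The noise-free part of $f^{\alpha_i}_{J_i}$ is the best approximation of $h_i$ from the range of $P_{J_i}$ in the norm $\|\cdot\|_{\alpha_i}$. By (4), $\|w_i\|\le\sqrt2\,\omega(\alpha_1)/\alpha_1$, so its distance from $h_i$ is at most
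$$\sqrt{6a\alpha_i}\,\|w_i\|\le Ckn^{-\varepsilon/4}\omega(\alpha_1).$$
As in (7), the conditional mean square of the noise part is at most
$$\frac C{n\alpha_i^\gamma}\le C\omega^2(\alpha_{\rm opt})\le Cn^{-\varepsilon}\omega^2(\alpha_1).$$
By Markov's inequality, with probability tending to $1$ we have, for all retained $i$,
$$\|f^{\alpha_i}_{J_i}-h_i\|_\rho\le Ckn^{-\varepsilon/4}\omega(\alpha_1).$$
Since $\omega(\alpha_1)\le k^2\omega(b)$, replacing each $h_i$ by $f^{\alpha_i}_{J_i}$ in (11) adds at most $Ck^4n^{-\varepsilon/8}\omega(b)\le C\omega(b)$. Finally, $\omega(b)\le C\omega(\alpha_\sharp)$. □

For a geometric grid in $[\alpha_{\rm opt},1]$ with a fixed ratio we have $\alpha_\sharp\asymp\alpha_1$. So, under the conditions of Theorem 4(a), the bound obtained in [14] by passing to the best single term cannot be improved in order on $\mathcal M$.

Refining the grid helps very little. Take $\ell$ equidistant parameters in $[\alpha_0,2\alpha_0]$, where $n^\varepsilon\alpha_{\rm opt}\le\alpha_0\le n^{-\varepsilon}$, and separated subsamples of sizes at least $n^\varepsilon\alpha_0^{-\gamma}$. Apply part (a) to the whole grid and part (b) to a subgrid with the required spacing. The worst-case error then has the exact order
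$$\omega\big(\alpha_0/\min\{\ell,\log n\}^2\big).$$

As an illustration, let $\varphi\equiv1$, $\gamma=1/2$, $\alpha_0=n^{-1/2}$ and $\ell=\lceil n^{1/12}\rceil$, and let every subsample be uniform of size $\lceil Cn^{1/3}\log n\rceil$. Table 1 lists the resulting orders.

| Subsamples | Worst-case order of $E_{\mathbf z}$ on $\mathcal M$ |
|---|---|
| drawn independently for each parameter | $n^{-1/4}/\log n$ |
| one subsample for all parameters | $n^{-1/3}=\omega(\alpha_{\rm opt})$ |

Table 1. Equal parameters and equal subsample sizes give different learning rates.

**Remark 3.** In Theorem 4(a), separation serves only to bound the coefficients. The same Taylor argument gives the same lower bound for a common subsample and all combinations with $\sum|c_i|\le n^A$, with constants depending on $A$.

The aggregator of [14] is the least squares fit to $\mathbf Y$. Its coefficients therefore satisfy $\sum|c_i|\le(\ell/\lambda_{\min}(\mathbf G))^{1/2}$, where $\mathbf G$ is the empirical Gram matrix of the approximants. So, on our example, this aggregator can pass the level $\omega(\alpha_\sharp)$ only if $\ell/\lambda_{\min}(\mathbf G)$ grows faster than every power of $n$.
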